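\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assh}{Hypothesis}
\newdefinition{defi}{Definition}

\def\Reals{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\Ints{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathbb{T}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calM}{\mathcal M}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\begin{frontmatter}
\title{On Universality and Undecidability of the Mean Field Stationary Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ objects with finitely many states that interact in
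pairs, with rates that do not depend on $N$ and that let every
object visit all states whatever the others do. Limit points of
the invariant probabilities of the occupancy measure are known to
be invariant for the mean field ODE. We show that a single
one-parameter family of such models, on a fixed (large) state
space, produces every nonempty closed connected set of
probabilities on a given cube as its set of limit points, the cube
being embedded in the fixed points of the ODE. For rational rates,
the limit laws of the fractions of objects in nonempty proper sets
of states are exactly the limit computable probabilities with
compact support in the open unit cube. It is undecidable, in fact
$\Pi^0_3$-complete, whether two objects become independent in the
stationary regime as $N\to\infty$. The ODEs in our constructions
have a continuum of fixed points.
\end{abstract}
\end{frontmatter}

\section{Introduction}

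On bounded time intervals, the occupancy measure of $N$
interacting objects follows an ordinary differential equation
(ODE) when $N$ is large \citep{kurtz70}. Applications usually call
for its invariant probability $\Pi^N$. The common way to
approximate it is the decoupling assumption: the objects are
treated as independent, with a law that is a fixed point of the
ODE. \citet{blb11} proved, in great generality, that the limit
points of $\Pi^N$ are invariant for the deterministic limit. With
finitely many states, this justifies the assumption when one fixed
point attracts all trajectories, and error bounds are available
under exponential stability \citep{gast17}. Uniqueness of the
fixed point is not enough \citep{blb08,cho12}. When there are
finitely many limit sets, large deviations tell which of them may
carry mass \citep{fw12,borkar12}. Three basic questions remain.
Does $\Pi^N$ have a limit? What can the limit be? Can one tell
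from the rates whether decoupling holds? We answer them for models
with finitely many states and pairwise interactions (so that the
ODE is quadratic) that are \emph{positive}, in the sense that
every object can reach every state at rates bounded away from
zero.

Specifically, we construct one family of positive models, on a
fixed state space, with rates affine in a parameter
$\theta\in[0,1]$. Their ODEs all have the same Birkhoff center,
which consists of fixed points and contains a copy of a cube $K$.
For every sequence of probabilities on $K$ whose successive terms
get arbitrarily close, there is a value of $\theta$ for which
$\Pi^N$ follows this sequence as $N$ grows; if the sequence is
computable, $\theta$ can be taken rational
(Theorem~\ref{thm-main}). Thus $\Pi^N$ need not converge, and its
limit points can form any nonempty closed connected set of
probabilities on $K$ (Corollary~\ref{coro-sets}).

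In the case of rational rates we obtain two exact answers. First,
the limit laws of the fractions of objects in $n$ nonempty proper
sets of states are precisely the limit computable probabilities
with compact support in $(0,1)^n$ (Corollary~\ref{coro-laws}). The
stationary probability of a set of states may therefore converge
to a number that encodes the halting problem, whereas an isolated
fixed point has algebraic coordinates. Second, decoupling and
convergence of $\Pi^N$ are both $\Pi^0_3$-complete properties
(Corollary~\ref{coro-undec}). Hence no kind of finite, checkable
certificate can cover all the models where decoupling holds, or
all those where it fails.

The closest earlier results concern infinite lattices. Gibbs
measures may fail to converge at zero temperature
\citep{chazottes10}; \citet{gayral23} realize every
$\Pi_2$-computable closed connected set of measures as a set of
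ground states and prove an undecidability theorem, and
\citet{hellouin18} describe the limit measures of cellular
automata. The form of our corollaries is borrowed from these
works, where the lattice provides the memory of a Turing machine.
Chaotic dependence on size was discussed for spin glasses by
\citet{newman92}, where it comes from disorder. \citet{chen16}
obtain a prescribed invariant probability of an ODE as a small
noise limit, by choosing the diffusion coefficient accordingly.
Stability is undecidable for constrained random walks
\citep{gamarnik02} and, by recent results, for polynomial ODEs
\citep{korda26,shevchenko26}; the latter bear on a sufficient
condition for decoupling and do not determine $\Pi^N$. Reaction
networks can simulate Turing machines by using species present in
a few copies \citep{soloveichik08}. The numbers computed by the
ODE of a pairwise model, that is, with $N\to\infty$ before
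$t\to\infty$, are studied by \citet{bournez12} and
\citet{huang22}.

A positive model in its stationary regime has no lattice, no rare
species and no initial condition, and its noise is of the kind
that destroys long computations \citep{braverman12}. We use this
noise to limit the length of the computation. Critical
fluctuations produce a slow variable whose size is a small
negative power of $N$. This variable drives a clock, which
restarts an analog computer before errors can build up. As a
result the population size plays the role of time: $\Pi^N$
displays the value at time $\log\log N$ of a prescribed bounded
solution of a polynomial ODE (Theorem~\ref{thm-size}).

Our models have very many states, and their ODEs have a continuum
of fixed points. We make no claim about generic rates. We also
leave open whether decoupling remains undecidable when the fixed
point is unique, and whether the set of limit points can be
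disconnected.

\section{Assumptions and Notation}

\subsection{A Collection of Interacting Objects}
Let $S$ be a finite set and $E=\calP(S)$ the simplex of
probabilities on $S$. We write $\pair{y}{g}=\sum_s y(s)g(s)$. A
\emph{model} is a family of rates $q(s,s';s'')\geq0$, for $s\neq
s'$ and $s''$ in $S$. In a population of $N$ objects with
occupancy measure $y$, an object in state $s$ jumps to $s'$ at
rate $\sum_{s''}y(s'')q(s,s';s'')$. Thus $s''$ is the state of a
partner drawn uniformly from the whole population. The occupancy
measure $Y^N(t)$ is a Markov process on $E^N=\{y\in E:
Ny\in\Ints^S\}$.

\begin{defi}
A model is \emph{positive} if the directed graph on $S$ whose
edges are the pairs $(s,s')$ with $\min_{s''}q(s,s';s'')>0$ is
strongly connected.
\end{defi}

In a positive model $Y^N$ is irreducible, and we call $\Pi^N$ its
invariant probability.

\begin{defi}
A positive model is \emph{decoupled} if, for every $s\in S$, the
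variance of $y(s)$ under $\Pi^N$ tends to $0$ as $N\to\infty$.
\end{defi}

By exchangeability, this is equivalent to the asymptotic
independence of two given objects in the stationary regime.

\subsection{The Deterministic Limit}
Let $\varphi_t$ be the semi-flow on $E$ of the ODE
\[
\dot y=\sum_{s\neq s'}\sum_{s''}y(s)y(s'')q(s,s';s'')
(\delta_{s'}-\delta_s).
\]
Its Birkhoff center is the closure of its set of recurrent points.
We use Kurtz's theorem in the following form
\citep[Thm 5.3]{shwartz95}: for all $T,\gamma>0$ there is $c>0$
such that, for $N$ large enough and all $y\in E^N$,
\begin{equation}\label{eq-kurtz}
\P_y\Big(\sup_{t\leq T}|Y^N(t)-\varphi_t(y)|>\gamma\Big)\leq e^{-cN}.
\end{equation}
If $h$ is a polynomial on $E$, we denote by $\dot h$ its
derivative along the ODE. The generator $L^N$ of $Y^N$ satisfies
$L^Nh=\dot h+O(1/N)$, uniformly on $E^N$.

\subsection{Computable Probabilities}
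Let $W$ be the Wasserstein distance of order $1$ for the $\ell^1$
norm; on a compact set it metrizes weak convergence. The image of
$\mu$ by a map $f$ is $f_*\mu$. A probability on $\Reals^n$ is
\emph{rational} if it is a finite combination of Dirac masses with
rational positions and weights. Two rational probabilities have a
rational optimal coupling, which can be found by linear
programming.

\begin{defi}
A sequence of probabilities $(\mu_j)_{j\geq1}$ is \emph{slowly
varying} if $W(\mu_j,\mu_{j+1})\to0$. It is \emph{computable} if
the $\mu_j$ are rational and some algorithm outputs $\mu_j$ on
input $j$. A probability is \emph{limit computable} if it is the
weak limit of a computable sequence.
\end{defi}

Similarly, a real number is limit computable if it is the limit of
a computable sequence of rationals. A property is $\Pi^0_3$ if it
can be written as ``$\forall i\,\exists j\,\forall l$'' followed
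by a decidable condition. It is $\Pi^0_3$-complete if, in
addition, every $\Pi^0_3$ property reduces to it by a computable
map \citep{soare87}.

\subsection{A Hypothesis on Polynomial Systems}
Fix an integer $n\geq1$ and a rational $\delta\in(0,1/2)$. Let
\[
K=[\delta,1-\delta]^n,\qquad r=1-2\delta,\qquad
\T=\{w\in\Comp^n:|w_1|=\dots=|w_n|=r\}.
\]
Define the continuous map $\psi:K\to\T$ by $\re\psi_j(v)=2v_j-1$
and $\im\psi_j(v)\geq0$.

Given a polynomial map $P:\Reals^d\times\Reals\to\Reals^d$, with
$d\geq2n$, and $x_0\in\Reals^d$, let $X(t,U)$ be the solution of
\[
\dot X=P(X,U),\qquad X(0,U)=x_0,
\]
where $U\in\Reals$ is a parameter. Let $\xi(t,U)\in\Comp^n$ be
formed by the first $2n$ coordinates of $X(t,U)$. Whenever $U$ is
treated as a random variable, it has the Cauchy density
$1/(\pi(1+U^2))$.

\begin{assh}\label{ass-1}
$X$ is defined and bounded on $[0,\infty)\times[-A,A]$ for every
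$A>0$, $\xi$ is bounded on $[0,\infty)\times\Reals$, and
$\E\dist(\xi(t,U),\T)\to0$ as $t\to\infty$.
\end{assh}

\subsection{Examples}\label{sec-ex}
The voter model with spontaneous changes of opinion is a positive
model. So is the susceptible-infected-susceptible epidemic with an
external source of infection.

Let $(X_1,\dots,X_n)$ be a bounded solution of a polynomial ODE,
such as the Lorenz system, rescaled so that it stays in
$[-r/2,r/2]^n$. Add the variables $(r^2-X_j^2)^{\pm1/2}$. The
enlarged system is polynomial, does not involve $U$, and satisfies
Hypothesis~\ref{ass-1} with $\xi_j=X_j+\ii(r^2-X_j^2)^{1/2}$.

\section{Limit Points of Invariant Probabilities}

\subsection{Main Theorem}
\begin{thm}\label{thm-main}
Given $K=[\delta,1-\delta]^n$, there are a finite set $S$,
nonempty proper subsets $S_1,\dots,S_n$ of $S$, a continuous map
$\iota:K\to E$ with $\iota(v)(S_j)=v_j$ for all $j$, and positive
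models $\calM_\theta$, $\theta\in[0,1]$, whose rates are affine
functions of $\theta$ with rational coefficients, such that the
following holds.
\begin{enumerate}
\item The Birkhoff center of the ODE does not depend on $\theta$.
It consists of fixed points and contains $\iota(K)$.
\item For every slowly varying sequence $(\mu_j)$ in $\calP(K)$
there are $\theta\in[0,1]$ and a nondecreasing sequence of
integers $j_N$, which takes all large values, such that the
invariant probabilities of $\calM_\theta$ satisfy
\[
\lim_{N\to\infty}W\big(\Pi^N,\iota_*\mu_{j_N}\big)=0 .
\]
\item If $(\mu_j)$ is also computable, such a $\theta$ can be
chosen rational, and can be computed from a program for $(\mu_j)$.
\end{enumerate}
\end{thm}

We deduce it from two theorems, proved in
Sections~\ref{sec-size} and~\ref{sec-prog}.

\begin{thm}\label{thm-size}
Let $P:\Reals^d\times\Reals\to\Reals^d$ be polynomial, $d\geq 2n$,
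and let $\mathcal X\subset\Reals^d$ be bounded. There are a finite
set $S$, nonempty proper subsets $S_1,\dots,S_n$, a map
$J:\Comp^n\to\Reals^S$, polynomial in $(\re w,\im w)$, with
$J(w)(S_j)=(1+\re w_j)/2$, and positive models $\calM(x_0)$,
$x_0\in\mathcal X$, such that the following holds.
\begin{enumerate}
\item The rates are affine functions of $x_0$, with rational
coefficients if $P$ has rational coefficients. The Birkhoff center
does not depend on $x_0$, consists of fixed points and contains
$J(\T)$.
\item If $(P,x_0)$ satisfies Hypothesis~\ref{ass-1}, the invariant
probabilities of $\calM(x_0)$ satisfy
\[
\lim_{N\to\infty}W\Big(\Pi^N,\ \law J\big(\xi(\log\log N,U)\big)\Big)=0 .
\]
\end{enumerate}
\end{thm}

In the last example of Section~\ref{sec-ex}, the model is
decoupled and the stationary probability that an object is in
$S_j$ equals $(1+X_j(\log\log N))/2+o(1)$. The objects become
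independent, but their common law moves along a Lorenz trajectory
as the population grows.

\begin{thm}\label{thm-prog}
There are a polynomial map $P$ and an affine map $\theta\mapsto
x_0(\theta)$, both with rational coefficients, with the following
property. For every slowly varying sequence $(\mu_j)$ in
$\calP(K)$ there are $\theta\in[0,1]$ and times $t_j$, with
$t_{j+1}\geq t_j+1$, such that $(P,x_0(\theta))$ satisfies
Hypothesis~\ref{ass-1} and
\[
\lim_{j\to\infty}\ \sup_{t_j\leq t\leq t_{j+1}}
W\big(\law\xi(t,U),\psi_*\mu_j\big)=0 .
\]
If $(\mu_j)$ is also computable, $\theta$ can be chosen rational,
and can be computed from a program for $(\mu_j)$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Apply Theorem~\ref{thm-size} to the map $P$ of
Theorem~\ref{thm-prog}, with $\mathcal X=x_0([0,1])$. Let
$\calM_\theta=\calM(x_0(\theta))$ and $\iota=J\circ\psi$. For
large $N$, define $j_N$ by $t_{j_N}\leq\log\log N<t_{j_N+1}$. It
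takes all large values because the increments of $\log\log N$ tend
to $0$. Item 2 follows from the triangle inequality, since $J$ is
Lipschitz on bounded sets. Items 1 and 3 are immediate.
\end{proof}

\begin{coro}\label{coro-sets}
For every nonempty closed connected set $\mathcal
C\subset\calP(K)$ there is $\theta\in[0,1]$ such that, in the
model $\calM_\theta$, the set of limit points of $\Pi^N$ is
exactly $\{\iota_*\mu:\mu\in\mathcal C\}$.
\end{coro}
\begin{proof}
Since $\mathcal C$ is compact and connected, for every $i\geq1$
there is a finite sequence in $\mathcal C$, with prescribed first
term and steps at most $1/i$, that passes within $1/i$ of every
point. Putting these sequences end to end gives a slowly varying
sequence whose set of limit points is $\mathcal C$.
\end{proof}

\subsection{The Rational Case}
When the rates are rational, $\Pi^N$ solves a linear system with
rational coefficients, so that $(\Pi^N)$ is a computable sequence.
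Apart from a condition on the support, this is the only constraint
on limit laws.

\begin{coro}\label{coro-laws}
For a probability $\mu$ on $[0,1]^n$, the following are
equivalent.
\begin{enumerate}
\item There are a positive model with rational rates and nonempty
proper sets of states $S_1,\dots,S_n$ such that the law of
$(y(S_1),\dots,y(S_n))$ under $\Pi^N$ converges to $\mu$.
\item $\mu$ is limit computable and its support is a compact
subset of $(0,1)^n$.
\end{enumerate}
Likewise, the possible limits of $\int y(S_1)\Pi^N(dy)$ in such
models are exactly the limit computable numbers in $(0,1)$.
\end{coro}
\begin{proof}
Assume 1. Then $\mu$ is limit computable. There are $c,C>0$ such
that $\dot y(s')\geq cy(s)-Cy(s')$ for every edge $(s,s')$ of the
graph of the model. Hence $\varphi_1(E)$ is a compact subset of
the relative interior of $E$. Every limit point of $\Pi^N$ is
invariant for $\varphi$ \citep[Thm 1]{blb11}, and so is carried by
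$\varphi_1(E)$. This gives 2.

Assume 2. Choose $\delta$ so that $K$ contains the support of
$\mu$. Take a computable sequence that converges to $\mu$ and
project its atoms on $K$. The new sequence is computable and
converges to $\mu$, so it is slowly varying, and
Theorem~\ref{thm-main} gives 1. The last assertion follows from
the same arguments, with Dirac masses for the construction.
\end{proof}

\begin{coro}\label{coro-undec}
Let $\calM_\theta$ be the family of Theorem~\ref{thm-main} for
$K=[1/4,3/4]$. Each of the following properties of a rational
number $\theta\in[0,1]$ is $\Pi^0_3$-complete, and in particular
undecidable:
\begin{enumerate}
\item $\calM_\theta$ is decoupled;
\item the invariant probabilities of $\calM_\theta$ converge;
\item they converge to the Dirac mass at some fixed point of the
ODE.
\end{enumerate}
\end{coro}
\begin{proof}
Property 1 says that a computable sequence of rationals (the sum
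of the variances) tends to $0$. Property 2 says that $(\Pi^N)$ is
a Cauchy sequence for $W$. Both are $\Pi^0_3$. Property 3 is their
conjunction, because limit points of $\Pi^N$ are invariant.

Any $\Pi^0_3$ statement can be put effectively in the form ``all
the sets $F_1,F_2,\dots$ are finite'', where the $F_i$ are
enumerated by one algorithm; this is the $\Sigma^0_2$-completeness
of finiteness \citep[Ch.~IV]{soare87}. Run the enumerations in
parallel and output rationals $v_1,v_2,\dots$ as follows. At step
$l$ output $0$. If a new element of $F_i$ appears at this step,
also output an excursion from $0$ to $2^{-i}/4$ and back, with
increments at most $1/l$. Then $v_{j+1}-v_j\to0$, $\liminf v_j=0$,
and $v_j\to0$ if and only if all the $F_i$ are finite.

Let $\theta$ be computed by Theorem~\ref{thm-main} from
$\mu_j=\frac12(\delta_{1/2-v_j}+\delta_{1/2+v_j})$. If $v_j\to0$,
then $\Pi^N\to\delta_{\iota(1/2)}$ and the three properties hold.
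Otherwise the limit points include both $\delta_{\iota(1/2)}$ and
a probability with two atoms, and the three properties fail.
\end{proof}

\section{Population Size as Time}\label{sec-size}

We prove Theorem~\ref{thm-size}. The letters $c$ and $C$ stand for
positive constants that do not depend on $N$.

\subsection{A Vector Field}
Let $m=\max(\deg P,1)+2$ and $\beta=m+6$. Choose an odd integer
$k>100\beta$ such that $(k-1)(1-r^2)>1$, and let $\kappa=1/(2k)$.
We first slow down the given system. For
$u=(X,p_1,p_2)\in\Reals^{d+2}$ let
\[
Q(u,U)=\big(p_1p_2P(X,U),\,-p_1^2,\,-p_1p_2^2\big),\qquad
u_0=\Big(x_0,\,1,\,\frac{k+1}{2}\Big).
\]
The degree of $Q$ is at most $m$. The solution of
$du/d\sigma=Q(u,U)$ that starts at $u_0$ is
\begin{equation}\label{eq-exact}
\Big(X(\tau(\sigma),U),\ \frac1{1+\sigma},\
\frac1{\frac2{k+1}+\log(1+\sigma)}\Big),\quad
\tau(\sigma)=\log\Big(1+\frac{k+1}2\log(1+\sigma)\Big).
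\end{equation}

Now let
$z=(a,x,w_0,w_*,w_1,\dots,w_n)\in\Reals\times\Reals^{d+2}\times\Comp^{n+2}=\Reals^D$.
Write $\eps=\eta a^2$, where $\eta>0$ is a small rational chosen
below, and $x_{[j]}=x_{2j-1}+\ii x_{2j}$. Define a vector field
$F$ by
\begin{align}
\dot a&=-\kappa a^k,\label{eq-a}\\
\dot x&=-\kappa x^k+\eps^{2\beta+2}\,
Q\Big(\frac x\eps,\frac{\im w_*}\eps\Big)
-\eps|w_0-r|^4(x-\eps u_0),\label{eq-x}\\
\dot w_j&=\kappa(r^2-|w_j|^2)w_j+\ii\,\omega_jw_j,
\qquad j\in\{0,*,1,\dots,n\},\label{eq-w}
\end{align}
where $x^k$ is taken coordinatewise and
\begin{gather*}
\omega_0=\eps^2\big(|w_0-r|^2+\eps^{4\beta}\big),\qquad
\omega_*=\eps^{4\beta}\big(|w_*-r|^2+\eps^2\big),\\
\omega_j=\eps\,|\eps w_j-x_{[j]}|^2\quad(1\leq j\leq n).
\end{gather*}
Here $a$ supplies the small parameter, $x/\eps$ is the computer,
$w_0$ is the clock that resets it, $w_*$ draws $U$, and
$w_1,\dots,w_n$ display the result.

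The field $F$ is polynomial, of degree at most $k$ in each real
coordinate, and affine in $x_0$. It differs by $O(\eta)$,
coefficientwise and uniformly for $x_0\in\mathcal X$, from the
field $F^0$ that retains only the terms with a factor $\kappa$.

\subsection{A Pairwise Model}
Let $S=\{-1,1\}^{D\times k}$. An object thus carries a row of $k$
signs $s_{i1},\dots,s_{ik}$ for each real coordinate $z_i$. Let
\[
\rho_z(s)=\prod_{i,l}\frac{1+s_{il}z_i}2 .
\]
For a polynomial $G(z)$ of degree at most $k$ in each coordinate,
define $\widehat G:S\to\Reals$ by replacing, in each monomial,
$z_i^p$ by the average of $\prod_{l\in I}s_{il}$ over the subsets
$I$ of $\{1,\dots,k\}$ with $p$ elements. Then
$\langle\rho_z,\widehat G\rangle=G(z)$. Let
$f_i=\widehat{z_i}+\widehat{F_i}$. The only transitions of
$\calM(x_0)$ are changes of one sign: if $s'$ differs from $s$
only at position $(i,l)$,
\[
q(s,s';s'')=\frac{1-s_{il}f_i(s'')}2 .
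\]

The model is positive if $|f_i|<1$ for all $i$. As $S$ is finite,
it is enough to check this for $F^0$ and then to take $\eta$
small. If row $i$ is not constant, then
$|\widehat{z_i}|\leq1-2/k$ and $|\widehat{F^0_i}|\leq3\kappa<2/k$.
If it is constant and $z_i$ is $a$ or a coordinate of $x$, then
$|f_i|=1-\kappa$. If it is constant and $z_i,z_{i'}$ are the two
real coordinates of some $w_j$, then
\[
|f_i|=1-\kappa\big(1-r^2+\widehat{z_{i'}^2}\big)<1,
\quad\text{because}\quad
\widehat{z_{i'}^2}=\frac{(\sum_ls_{i'l})^2-k}{k(k-1)}\geq-\frac1{k-1}.
\]

For $y\in E$ and a set $B$ of positions $(i,l)$, define
\[
Z_i(y)=\pair{y}{\widehat{z_i}},\qquad
V_B(y)=\Big\langle y,\prod_{(i,l)\in B}\big(s_{il}-Z_i(y)\big)\Big\rangle,
\qquad |V|^2=\sum_{B\neq\emptyset}V_B^2 .
\]
We regard $a$, $x$ and $w_j$ as functions on $E$ through $Z$. For
$z\in[-1,1]^D$ the products $\prod_B(s_{il}-z_i)$ form a basis of
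$\Reals^S$, with a bounded change of basis, and they have mean
zero under $\rho_z$ if $B\neq\emptyset$. Therefore
\begin{equation}\label{eq-close}
y=\rho_{Z}+O(|V|),\qquad
L^NZ_i=\dot Z_i=\pair{y}{f_i}-Z_i
=\big\langle y,\widehat{F_i}\big\rangle=F_i(Z)+O(|V|).
\end{equation}
The generator of one object maps $s_{il}$ to
$\pair{y}{f_i}-s_{il}$, and acts on a product over distinct
positions one factor at a time. Subtracting $\dot Z_i$ leaves
$-(s_{il}-Z_i)$. Thus
\begin{equation}\label{eq-V}
\dot V_B=-|B|\,V_B .
\end{equation}

By \eqref{eq-V}, a recurrent point has the form $\rho_z$, and on
such points the ODE is $\dot z=F(z)$. By \eqref{eq-a} it has
$a=0$, where $F=F^0$. So the recurrent points are the $\rho_z$
with $a=0$, $x=0$ and $|w_j|\in\{0,r\}$ for all $j$, and they are
fixed points. Let $J(w)=\rho_{(0,0,r,r,w)}$, and let $S_j$ be the
set of states whose first sign in the row of $\re w_j$ is $+1$.
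This proves item 1 of Theorem~\ref{thm-size}.

\subsection{Estimates in the Stationary Regime}
From now on $Y^N$ is stationary. Since $\E L^N V_B^2=0$,
\eqref{eq-V} gives
\begin{equation}\label{eq-Vsmall}
\E|V|^2\leq C/N .
\end{equation}
The variable $a$ is much larger than $V$. Its scale is that of
critical Curie--Weiss models \citep{ellis78}; since our model need
not be reversible, we use the method of perturbed test functions.

\begin{lem}\label{lem-a}
With probability tending to $1$ under $\Pi^N$,
\[
N^{-1/(k+1)}/\log N\leq|a|\leq N^{-1/(k+1)}\log N .
\]
\end{lem}
\begin{proof}
In this proof $B$ ranges over the nonempty sets of positions in
the row of $a$. Expanding the product of the $k$ signs of this
row around $a$ gives
\[
\dot a=-\kappa a^k-\kappa\sum_Ba^{k-|B|}V_B .
\]
Let $\tilde a=a-\kappa\sum_Ba^{k-|B|}V_B/|B|$, so that $\tilde
a=a+O(|V|)$. By \eqref{eq-V},
\[
\dot{\tilde a}=-\kappa a^k+O(|\dot a||V|)
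=-\kappa a^k+O(|a|^k|V|+|V|^2).
\]
Using Young's inequality and $a^{2k}\leq a^{k+1}$, we obtain
\[
L^N\tilde a^2=-2\kappa a^{k+1}+O(|a|^k|V|+|V|^2+1/N)
\leq-\kappa a^{k+1}+C|V|^2+C/N .
\]
Thus $\E a^{k+1}\leq C/N$. This gives the upper bound, and also
$\E|L^N\tilde a|\leq CN^{-k/(k+1)}$.

Let $b=N^{-1/(k+1)}/\log N$ and
$G=\{|a|\leq b,\ |V|\leq N^{-1/4}\}$. On $G$ we have $|\tilde
a|\leq2b$ for large $N$. Consider, on $G$, a change of one sign of
one object in the row of $a$. It changes $a$ by $\pm2/(kN)$. If
$B$ is the whole row, it changes $V_B$ by $\pm2/N+o(1/N)$. For
every other $B$ it changes $a^{k-|B|}V_B$ by $o(1/N)$. So it
changes $\tilde a$ by at least $2(1-\kappa-o(1))/(kN)$ in absolute
value. The total rate of these transitions is at least $cN$.

The function $h(v)=(v^2+b^2)^{1/2}$ is convex, $|h'|\leq1$, and
$h''\geq c/b$ on $[-3b,3b]$. By Taylor's formula,
\[
L^N\big(h(\tilde a)\big)\geq-|L^N\tilde a|+\frac c{Nb}\mathbf 1_G .
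\]
The left-hand side has mean $0$, so $\Pi^N(G)\leq
CbN^{1/(k+1)}=C/\log N$. Together with \eqref{eq-Vsmall}, this
gives the lower bound.
\end{proof}

The next lemma excludes the unstable centers of \eqref{eq-w}. Its
proof is a comparison of costs in the manner of \citet{fw12}.

\begin{lem}\label{lem-w}
With probability tending to $1$ under $\Pi^N$, $|w_j|\geq r/2$ for
all $j\in\{0,*,1,\dots,n\}$.
\end{lem}
\begin{proof}
Let $H=\{y\in E:|V|\leq\nu,\ |w_j|\geq r/2\text{ for all }j\}$.
Along the ODE, the derivative of $|w_j|$ is
$\kappa(r^2-|w_j|^2)|w_j|+O(|V|)$. By this and \eqref{eq-V}, for
$\nu>0$ small enough, $\varphi_t$ maps $H$ into its interior in
$E$ for all $t>0$. Apply \eqref{eq-kurtz} on successive intervals
of length between $1$ and $2$. We find $c_1>0$ such that, for
large $N$,
\begin{equation}\label{eq-exit}
\P_y(Y^N(t)\notin H)\leq te^{-c_1N}\qquad(y\in H\cap E^N,\ t\geq1).
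\end{equation}

We claim that there is $T_1$ such that, for large $N$ and from any
initial state, $Y^N$ hits $H$ before $T_1$ with probability at
least $e^{-c_1N/2}$. Let $c_2>0$ satisfy $|f_i|\leq1-2c_2$ for all
$i$, and let $\gamma>0$ be small. The constants $c$, $c_3$ and $C$
in the next three steps do not depend on $\gamma$.

First, by \eqref{eq-close}, \eqref{eq-V} and \eqref{eq-kurtz}, at
some fixed time and with probability at least $1/2$, $Y^N$ is
within $\gamma$ of some $\rho_z$ with $z\in[-1+c_2,1-c_2]^D$. All
coordinates of $\rho_z$ are at least $c$. Define $z'$ from $z$ by
replacing $w_j$ by $\gamma$ whenever $|w_j|<\gamma$.

Second, a point of $E^N$ within $C/N$ of $\rho_{z'}$ can be
reached by a prescribed sequence of at most $C\gamma N$
transitions, along which the state stays within $C\gamma$ of
$\rho_z$. If $\gamma$ is small, each of these transitions has rate
at least $cN$, while the total rate is at most $CN$. So the
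process follows this sequence with probability at least
$c_3^{C\gamma N}$, for some $c_3\in(0,1)$. Given that it does, the
mean duration is at most $C\gamma$, so the duration is less than
$1$ with probability at least $1/2$.

Third, the ODE started at $\rho_{z'}$ satisfies $V=0$ and, after a
time that depends only on $\gamma$, $|w_j|\geq3r/4$ for all $j$.
By \eqref{eq-kurtz}, $Y^N$ is then in $H$ with probability at
least $1/2$. The three steps have probability at least
$c_3^{C\gamma N}/8$, and a small $\gamma$ proves the claim.

By the claim, \eqref{eq-exit} and stationarity,
\begin{align*}
\tfrac12e^{-c_1N/2}\,\Pi^N(E\setminus H)
&\leq\P\big(Y^N(0)\notin H,\ Y^N(T_1+1)\in H\big)\\
&=\P\big(Y^N(0)\in H,\ Y^N(T_1+1)\notin H\big)\leq(T_1+1)e^{-c_1N},
\end{align*}
so that $\Pi^N(H)\to1$.
\end{proof}

We now reduce the problem to a deterministic one. Let $T=N^{1/8}$
and
\[
z(t)=Z(Y^N(0))+\int_0^tF\big(Z(Y^N(t'))\big)\,dt' .
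\]
By \eqref{eq-close}, $Z(Y^N(t))-z(t)$ is the sum of a martingale
with variance at most $Ct/N$ and of the time integral of a term
$O(|V|)$. By Doob's inequality and \eqref{eq-Vsmall}, the supremum
of its norm over $[0,T]$ has mean at most $CN^{-3/8}$. Let
$\mathcal G_N$ be the event that this supremum is at most
$N^{-1/4}$ and that $Y^N(0)$ satisfies the conclusions of
Lemmas~\ref{lem-a} and~\ref{lem-w}. Then $\P(\mathcal G_N)\to1$.

Henceforth $a(t)$, $x(t)$ and $w_j(t)$ are the coordinates of
$z(t)$. On $\mathcal G_N$ we have $\dot z=F(z)+O(N^{-1/4})$ on
$[0,T]$. By \eqref{eq-a}, $|a(t)|\leq|a(0)|+CN^{-1/8}\leq2|a(0)|$.
Hence $|\dot a|\leq CN^{-1/4}$ and $|a(t)-a(0)|\leq CN^{-1/8}$. We
may therefore freeze $\eps$ at the value $\eta a(0)^2$, at the
cost of an error $O(N^{-1/8})$. By Lemma~\ref{lem-a} and
$k>100\beta$, for large $N$,
\begin{equation}\label{eq-eps}
\eps=N^{-2/(k+1)+o(1)},\qquad T\geq\eps^{-6\beta},
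\end{equation}
and \eqref{eq-x} and \eqref{eq-w} hold on $[0,T]$ with this
constant $\eps$, up to errors $O(\eps^{6\beta})$.

\subsection{Proof of Item 2 of Theorem~\ref{thm-size}}
Fix a path in $\mathcal G_N$; all estimates are uniform over such
paths. Let $\mathbf t$ be uniform on $[0,T]$ and independent of
$Y^N$, and let $\tau_N=\log\log N$.

\medskip\noindent\emph{Step 1: the clock and the random
parameter.} By \eqref{eq-w}, after an initial period of length
$C\log N$, which we discard, $|w_j|=r+O(\eps^{6\beta})$ for all
$j$, and the argument $\alpha_j$ of $w_j$ satisfies
$\dot\alpha_j=\omega_j+O(\eps^{6\beta})$. In particular
\begin{align*}
\dot\alpha_0&=(1+o(1))\,\eps^2\big(4r^2\sin^2(\alpha_0/2)+\eps^{4\beta}\big),\\
\dot\alpha_*&=(1+o(1))\,\eps^{4\beta}\big(4r^2\sin^2(\alpha_*/2)+\eps^2\big).
\end{align*}
Call \emph{cycle} a time interval during which $\alpha_0$ goes
from $-\pi$ to $\pi$, modulo $2\pi$. Its length is of order
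$\eps^{-2\beta-2}$. Call \emph{run} the part of the cycle where
$|\alpha_0|\leq\eps^\beta$. The rest of the cycle has length
$O(\eps^{-\beta-2})$.

A turn of $w_*$ takes a time of order $\eps^{-4\beta-1}=o(T)$.
During a turn, the occupation density of $\alpha_*$ is
\[
(1+o(1))\frac{r\eps}{\pi}\,\frac1{4r^2\sin^2(\alpha/2)+\eps^2}.
\]
Let $\tilde U(t)=r\sin(\alpha_*(t))/\eps$. A change of variables
on $|\alpha|<\pi/2$ and Scheff\'e's lemma show that
\begin{equation}\label{eq-tv}
\text{the law of $\tilde U(\mathbf t)$ tends to the Cauchy law in
total variation.}
\end{equation}
Also, $w_0(\mathbf t)$ and $w_*(\mathbf t)$ tend to $r$ in
probability. We have $\im w_*/\eps=\tilde U+O(\eps^{6\beta-1})$,
and $\tilde U$ varies by $O(\eps^{2\beta-3})=O(\eps^5)$ during a
cycle. Fix $A>1$ and say that a cycle is \emph{good} if $|\tilde
U|\leq A$ throughout it. Constants may now depend on $A$.

\medskip\noindent\emph{Step 2: the reset.} Let $e$ be a coordinate
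of $x-\eps u_0$. Since $z$ is bounded, $\deg Q\leq m$ and
$v\mapsto v^k$ is increasing, \eqref{eq-x} gives, almost
everywhere,
\[
\frac{d|e|}{dt}\leq-\eps|w_0-r|^4|e|+C\eps^{2\beta+2-m}.
\]
The angle $\alpha_0$ spends a time at least $c\eps^{-2}$ in
$[-\pi,-\pi/2]$, where $|w_0-r|\geq c$. Hence, at the beginning of
the run,
\[
|e|\leq C\exp(-c/\eps)+C\eps^{2\beta+2-m}\eps^{-\beta-2}\leq C\eps^6 .
\]
That is, $u=x/\eps$ starts each run at $u_0+O(\eps^5)$.

\medskip\noindent\emph{Step 3: the run.} Consider a good cycle and
let $U$ be any value that $\tilde U$ takes in it. Let $\sigma$ be
$\eps^{2\beta+1}$ times the time elapsed since the beginning of
the run. It ranges over $[0,\sigma_1]$, with $\sigma_1$ of order
$1/\eps$. During the run $|w_0-r|\leq C\eps^\beta$. So, as long as
$u$ remains in a given bounded set, \eqref{eq-x} becomes
\[
\frac{du}{d\sigma}=Q(u,U)+O(\eps^5).
\]
Let $(e_0,e_1,e_2)$ be the difference between $u$ and the exact
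solution \eqref{eq-exact}, and let $p_1,p_2$ be the last two
coordinates of the latter. As long as $|e_0|\leq1$, $|e_1|\leq
p_1$ and $|e_2|\leq p_2$,
\begin{align*}
de_1/d\sigma&=-(2p_1+e_1)e_1+O(\eps^5),\\
de_2/d\sigma&=-p_1(2p_2+e_2)e_2+O(|e_1|+\eps^5),\\
|de_0/d\sigma|&\leq Cp_1p_2|e_0|+C(|e_1|+|e_2|+\eps^5).
\end{align*}
The first term in each of the first two lines is contracting, and
$p_1p_2=d\tau/d\sigma$. We obtain in turn $|e_1|\leq C\eps^4$,
$|e_2|\leq C\eps^3$ and $|e_0|\leq
C\eps^2\exp(C\tau(\sigma_1))=o(1)$. As $p_1,p_2\geq c\eps$, the
three provisional bounds are never attained, and these estimates
hold on the whole run.

Let $I$ be the part of the run where
$\sigma\geq\sigma_1/\log(1/\eps)$. It is a fraction $1-o(1)$ of
the cycle. On $I$, \eqref{eq-exact} and \eqref{eq-eps} give
$\tau(\sigma)=\tau_N+o(1)$. By Hypothesis~\ref{ass-1}, $X$ is
Lipschitz in time, uniformly for $|U|\leq A$. Thus, on $I$,
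\begin{equation}\label{eq-result}
x=O(\eps),\qquad x_{[j]}/\eps=\xi_j(\tau_N,U)+o(1)\quad(1\leq j\leq n).
\end{equation}
Since $U$ was any value of $\tilde U$ in the cycle, it also
follows that $\xi(\tau_N,\tilde U(t))$ varies by $o(1)$ over the
cycle.

\medskip\noindent\emph{Step 4: the display.} Fix $1\leq j\leq n$.
Let $\zeta=\xi_j(\tau_N,U)$ and
$g(\alpha)=|re^{\ii\alpha}-\zeta|^2$. By \eqref{eq-result} there
is a positive $\gamma=o(1)$ such that
$|\dot\alpha_j-\eps^3g(\alpha_j)|\leq\eps^3\gamma$ on $I$. The
time needed for $\alpha_j$ to increase by $2\pi$ is then at least
\[
\eps^{-3}\int_0^{2\pi}\frac{d\alpha}{g(\alpha)+\gamma}
=\frac{2\pi\eps^{-3}}{\sqrt{(r^2+|\zeta|^2+\gamma)^2-4r^2|\zeta|^2}} .
\]
The square root equals $\big|r^2-|\zeta|^2\big|+o(1)$, and
$\eps^3|I|\to\infty$. Hence the average of $\eps^{-3}\dot\alpha_j$
over $I$ is at most $\big|r^2-|\zeta|^2\big|+o(1)$, and so is the
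average of $g(\alpha_j)$. Write $w=(w_1,\dots,w_n)$. We have shown
that, with averages taken over a good cycle,
\begin{equation}\label{eq-display}
\operatorname{average}\big|w(t)-\xi(\tau_N,\tilde U(t))\big|^2
\leq C\operatorname{average}\dist\big(\xi(\tau_N,\tilde U(t)),\T\big)+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} By Step 1, $\mathbf t$
falls in a good cycle with probability at least $\P(|U|\leq
A-1)-o(1)$. By \eqref{eq-tv} and Hypothesis~\ref{ass-1}, the mean
of $\dist(\xi(\tau_N,\tilde U(\mathbf t)),\T)$ tends to $0$. We
combine \eqref{eq-result} and \eqref{eq-display} over the good
cycles, let $N\to\infty$, and then let $A\to\infty$. This gives
\[
z(\mathbf t)-\big(0,0,r,r,\xi(\tau_N,\tilde U(\mathbf t))\big)\to0
\quad\text{in probability.}
\]
By stationarity, $Y^N(\mathbf t)$ has law $\Pi^N$. Since
$\P(\mathcal G_N)\to1$, it follows from \eqref{eq-close} and
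\eqref{eq-Vsmall} that $Y^N(\mathbf t)-J(\xi(\tau_N,\tilde
U(\mathbf t)))\to0$ in probability. Both terms are bounded, and
\eqref{eq-tv} allows us to replace $\tilde U(\mathbf t)$ by $U$ in
the law of the second one. This proves
Theorem~\ref{thm-size}.\hfill$\Box$

\section{A Universal Polynomial System}\label{sec-prog}

We prove Theorem~\ref{thm-prog}. The local notation of
Section~\ref{sec-size} is no longer in force, and $|\cdot|$ is now
the maximum norm on real coordinates. We may assume that the
$\mu_j$ are rational, by moving $\mu_j$ by at most $1/j$ if
necessary.

\subsection{Step Functions}
There are step functions $G_j:[0,1]\to K$, with rational
breakpoints, that map Lebesgue measure to $\mu_j$ and satisfy
$\int|G_{j+1}-G_j|\leq W(\mu_j,\mu_{j+1})$. Indeed, we obtain
$G_{j+1}$ by cutting each interval of $G_j$ according to a
rational optimal coupling. The function
$\psi\circ G_j(\frac12+\frac1\pi\arctan U)$ has law $\psi_*\mu_j$.
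Truncating its tails and rounding its breakpoints and values, we
approximate it within $1/j$ in mean by a function
$g_j:\Reals\to[-1,1]^{2n}$ of the following type. There are $m_j$
disjoint bounded open intervals with rational endpoints, of total
Cauchy measure at least $1-1/j$, on each of which $g_j$ is a
rational constant, and $g_j=0$ elsewhere. Since $\psi$ is
uniformly continuous,
\begin{equation}\label{eq-g}
W(\law g_j(U),\psi_*\mu_j)\to0,\qquad \E|g_j(U)-g_{j-1}(U)|\to0 .
\end{equation}
One fixed algorithm computes $g_j$ from $\mu_1,\dots,\mu_j$.

\subsection{A Counter Machine}
We use a machine with finitely many integer registers $\mathsf
R_1,\dots,\mathsf R_p$. An instruction adds $\pm1$ to a register,
or branches according to whether $T_i(\mathsf R)>0$, where
\[
T_0(v)=\theta v_1-v_2,\qquad T_i(v)=2v_i-1\quad(1\leq i\leq p).
\]
Without the test $T_0$, such machines can already carry out any
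algorithm \citep{minsky67}.

The test $T_0$ serves only to read $\theta=\sum_{i\geq1}b_i3^{-i}$,
where $b_i\in\{0,2\}$. Knowing $b_1,\dots,b_{i-1}$, the machine
sets $\mathsf R_1=2\cdot3^i$ and $\mathsf
R_2=3+2\sum_{l<i}b_l3^{i-l}$. Then $T_0(\mathsf R)\leq-1$ if
$b_i=0$, and $T_0(\mathsf R)\geq1$ if $b_i=2$. Thus
$|T_i(\mathsf R)|\geq1$ in every test that is performed. The
machine reads the digits as a self-delimiting program followed by
an infinite string of data, and runs the program on the data to
obtain $\mu_1,\mu_2,\dots$ Every sequence of rational
probabilities can be encoded in this way. For a computable
sequence we take the data to be zero, so that $\theta$ is rational
and is computed from the program.

The machine has output registers $\mathsf A,\mathsf B,\mathsf D$
and $\mathsf H\in\Ints^{2n}$, with initial values $0$, $-3$, $3$
and $0$. Stage $j=1,2,\dots$ goes as follows. The machine computes
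$g_j$, using other registers. It then increases $\mathsf D$ to a
common denominator $D_j\geq j^2m_j$ of the midpoints, half-lengths
and values of the intervals of $g_j$. Finally, for each of these
intervals $(a-b,a+b)$ in turn,
\begin{enumerate}
\item it moves $\mathsf A$ to $D_ja$ and $\mathsf H$ to
$D_jg_j(a)$, monotonically in each coordinate;
\item it raises $\mathsf B$ from $-3$ to $(D_jb)^2$, and lowers it
back to $-3$.
\end{enumerate}
We call the second operation \emph{writing} the interval. At all
times $\mathsf D\geq3$ and $|\mathsf H|\leq\mathsf D$. The machine
depends on $K$, but not on the sequence $(\mu_j)$.

We include among the registers an indicator for each instruction.
If $\mathsf R^i$ is the configuration after $i$ steps, then
$\mathsf R^{i+1}=\mathsf R^i+\Delta(\chi)$, where
$\chi_l=\mathbf 1_{\{T_l(\mathsf R^i)>0\}}$ and $\Delta$ is a
fixed map from $\{0,1\}^{p+1}$ to $\{-1,0,1\}^p$. The value
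$\Delta(\chi)$ does not depend on $\chi_0$ unless the current
instruction is the test $T_0$. We extend $\Delta$ to $[0,1]^{p+1}$
as a polynomial that is affine in each variable, so that
$|\Delta|\leq1$.

\subsection{Simulation by an ODE}
We use the two-phase method of \citet{branicky95}, which was
adapted to polynomial ODEs by \citet{graca08}. We need rational
data and a bound valid at all times, so we give the proof. Let
$\lambda=Mt^2$, where $M$ is an integer, and let
$\gamma=e^{\lambda\sin t}$. Consider
\begin{equation}\label{eq-sim}
\dot v=\gamma(u-v),\qquad
\dot u=\gamma^{-1}\big(v+\Delta(\tilde\chi)-u\big),\qquad
\tilde\chi_l=\frac1{1+e^{-\lambda T_l(v)}},
\end{equation}
with $u(0)=v(0)=\mathsf R^0$.

\begin{lem}\label{lem-sim}
There is $M$, which depends only on the machine, such that, for
every $\theta$ that encodes a sequence as above,
$|v(t)-\mathsf R^i|\leq2$ for all $i\geq0$ and $t\in[2\pi
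i,2\pi(i+1)]$.
\end{lem}
\begin{proof}
The difference $f=u-v$ satisfies
\begin{equation}\label{eq-f}
\dot f=-(\gamma+\gamma^{-1})f+\gamma^{-1}\Delta(\tilde\chi).
\end{equation}
So $|f|\leq1$, $|\dot v|\leq\gamma$ and $|\dot u|\leq2\gamma^{-1}$,
and the solution is global. Let $I_l=[l\pi,(l+1)\pi]$ and
\[
\eps_l=\int_{I_l}e^{-\lambda|\sin t|}dt
+\exp\Big(-\int_{I_l}e^{\lambda|\sin t|}dt\Big)+e^{-M(l+1)^2}.
\]
We have $\eps_l\leq C/(Ml^2)$ for $l\geq1$, and $\eps_0\to0$ as
$M\to\infty$. Thus $\sum_l\eps_l\to0$ as $M\to\infty$.

Let $d_i=|u(2\pi i)-\mathsf R^i|$. On $I_{2i}$ the vector $u$
moves by at most $2\eps_{2i}$ and, by \eqref{eq-f},
$|f|\leq\eps_{2i}$ at the end. On $I_{2i+1}$ we therefore have
\[
|v-\mathsf R^i|\leq d_i+3\eps_{2i}+\eps_{2i+1}.
\]
Suppose that the right-hand side is at most $1/4$. Then $T_l(v)$
has the sign of $T_l(\mathsf R^i)$ and absolute value at least
$1/2$, for all $l\geq1$, and also for $l=0$ if the current
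instruction is the test $T_0$. As $\lambda/2\geq M(2i+2)^2$ on
$I_{2i+1}$, it follows that $\Delta(\tilde\chi)$ is within
$C\eps_{2i+1}$ of $\mathsf R^{i+1}-\mathsf R^i$ on this interval.
By \eqref{eq-f}, the same holds for $f$ at its end, with another
$C$. Hence $d_{i+1}\leq d_i+C(\eps_{2i}+\eps_{2i+1})$, where $C$
depends only on the machine.

Since $d_0=0$, for large $M$ the supposition holds for all $i$, by
induction. Then $|v-\mathsf R^i|\leq1/4$ on $I_{2i+1}$, and
$|v-\mathsf R^i|\leq|u-\mathsf R^i|+|f|\leq5/4$ on $I_{2i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-prog}}
Let $v_{\mathsf A},v_{\mathsf B},v_{\mathsf D},v_{\mathsf H}$ be
the coordinates of $v$ that correspond to the output registers.
Define $\xi(t,U)\in\Reals^{2n}=\Comp^n$ by $\xi(0,U)=0$ and
\begin{equation}\label{eq-read}
\dot\xi=\Gamma\Big(\frac{v_{\mathsf H}}{v_{\mathsf D}}-\xi\Big),\qquad
\Gamma=\exp\Big(\lambda\big(v_{\mathsf B}-(v_{\mathsf D}U-v_{\mathsf A})^2\big)\Big).
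\end{equation}
By Lemma~\ref{lem-sim}, $v_{\mathsf D}\geq1$ and $|v_{\mathsf
H}|/v_{\mathsf D}\leq5$. Hence $|\xi|\leq5$.

Let $\mathcal U_j$ be the set of $U\in[-j,j]$ that lie in an
interval of $g_j$, at distance at least $(2j+5)/D_j$ from its
endpoints. Its Cauchy measure tends to $1$, because $D_j\geq
j^2m_j$. Let $U\in\mathcal U_j$ and consider stage $j$. When
$\mathsf B=-3$, we have $\Gamma\leq e^{-\lambda}$. While an
interval $(a-b,a+b)$ is being written, $v_{\mathsf D}U-v_{\mathsf
A}$ is within $2j+2$ of $D_j(U-a)$, and there are two cases.
\begin{itemize}
\item If $U$ is not in this interval, then $|v_{\mathsf
D}U-v_{\mathsf A}|\geq D_jb+3$ and $v_{\mathsf B}\leq(D_jb)^2+2$.
So again $\Gamma\leq e^{-\lambda}$.
\item If $U$ is in it, then $|v_{\mathsf D}U-v_{\mathsf A}|\leq
D_jb-3$. So $\Gamma\geq e^{\lambda}$ during the step, of duration
$2\pi$, in which $\mathsf B=(D_jb)^2$. Moreover $v_{\mathsf
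H}/v_{\mathsf D}=g_j(U)+O(1/D_j)$ throughout the writing.
\end{itemize}
Now $e^{-\lambda}$ is integrable on $[0,\infty)$. Therefore, up to
errors that tend to $0$ as $j\to\infty$, uniformly on $\mathcal
U_j$, the point $\xi$ moves during stage $j$ only while the
interval that contains $U$ is written. It then moves along a
segment to $g_j(U)$. For $U\in\mathcal U_{j-1}\cap\mathcal U_j$
and $t$ in stage $j$, we conclude that
\[
|\xi(t,U)-g_j(U)|\leq|g_{j-1}(U)-g_j(U)|+o(1).
\]
With \eqref{eq-g}, this shows that
$W(\law\xi(t,U),\psi_*\mu_j)\to0$, uniformly for $t$ in stage $j$.
In particular $\E\dist(\xi(t,U),\T)\to0$.

It remains to write the system in polynomial form with bounded
variables. Let
\[
\mathbf X=\big(\xi,\ t,\ \sin t,\ \cos t,\ \theta,\ u,\ v,\ \gamma,\
\gamma^{-1},\ \tilde\chi,\ 1/v_{\mathsf D},\ \Gamma\big).
\]
By \eqref{eq-sim}, \eqref{eq-read} and the chain rule, the
derivative of $\mathbf X$ is $\mathbf P(\mathbf X,U)$ for a
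polynomial map $\mathbf P$ with rational coefficients. For
instance, the derivative of $\tilde\chi_l$ is
$\tilde\chi_l(1-\tilde\chi_l)$ times that of $\lambda T_l(v)$.
Since $\lambda(0)=0$, all initial values other than $\theta$
itself are rational constants. Registers change by at most $1$ per
step, so $|v|\leq C(1+t)$ and $|\mathbf X|\leq\exp(C(1+t^3))$,
uniformly in $U\in\Reals$.

Let $h=\exp(-t^4)$ and $m=\max(\deg\mathbf P,3)$. Take
$\tau=\int_0^th^{-m}$ as the new time and $X=(\xi,h,h\mathbf X)$
as the new state. Then $X$ is bounded, uniformly in $U$, and
\[
\frac{d\xi}{d\tau}=h^m\mathbf P_\xi(\mathbf X,U),\qquad
\frac{dh}{d\tau}=-4h^{m+1}t^3,\qquad
\frac{d(h\mathbf X)}{d\tau}=h^{m+1}\big(\mathbf P(\mathbf X,U)-4t^3\mathbf X\big),
\]
where $\mathbf P_\xi$ denotes the first $2n$ coordinates of
$\mathbf P$. In every monomial the power of $h$ is at least the
degree in $\mathbf X$. So the right-hand sides form a polynomial
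map $P(X,U)$ with rational coefficients, and the initial value
$x_0(\theta)$ is affine in $\theta$ with rational coefficients.
Let $t_j$ be the value of $\tau$ at the beginning of stage $j$.
Since $d\tau/dt\geq1$, we have $t_{j+1}\geq t_j+1$. This proves
Theorem~\ref{thm-prog}.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bena\"im and Le~Boudec(2008)]{blb08}
Bena\"im, M., Le~Boudec, J.-Y., 2008. A class of mean field
interaction models for computer and communication systems.
Performance Evaluation 65, 823--838.

\bibitem[Bena\"im and Le~Boudec(2011)]{blb11}
Bena\"im, M., Le~Boudec, J.-Y., 2011. On mean field convergence
and stationary regime. arXiv:1111.5710.

\bibitem[Borkar and Sundaresan(2012)]{borkar12}
Borkar, V.S., Sundaresan, R., 2012. Asymptotics of the invariant
measure in mean field models with jumps. Stochastic Systems 2,
322--380.

\bibitem[Bournez et~al.(2012)]{bournez12}
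Bournez, O., Fraigniaud, P., Koegler, X., 2012. Computing with
large populations using interactions. In: Mathematical Foundations
of Computer Science, LNCS 7464, Springer, 234--246.

\bibitem[Branicky(1995)]{branicky95}
Branicky, M.S., 1995. Universal computation and other capabilities
of hybrid and continuous dynamical systems. Theoretical Computer
Science 138, 67--100.

\bibitem[Braverman et~al.(2012)]{braverman12}
Braverman, M., Grigo, A., Rojas, C., 2012. Noise vs computational
intractability in dynamics. arXiv:1201.0488.

\bibitem[Chazottes and Hochman(2010)]{chazottes10}
Chazottes, J.-R., Hochman, M., 2010. On the zero-temperature limit
of Gibbs states. Communications in Mathematical Physics 297,
265--281.

\bibitem[Chen et~al.(2016)]{chen16}
Chen, L., Dong, Z., Jiang, J., Zhai, J., 2016. On limiting
behavior of stationary measures for stochastic evolution systems
with small noise intensity. arXiv:1611.07223.

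\bibitem[Cho et~al.(2012)]{cho12}
Cho, J.-W., Le~Boudec, J.-Y., Jiang, Y., 2012. On the asymptotic
validity of the decoupling assumption for analyzing 802.11 MAC
protocol. IEEE Transactions on Information Theory 58, 6879--6893.

\bibitem[Ellis and Newman(1978)]{ellis78}
Ellis, R.S., Newman, C.M., 1978. Limit theorems for sums of
dependent random variables occurring in statistical mechanics. Z.
Wahrscheinlichkeitstheorie verw. Gebiete 44, 117--139.

\bibitem[Freidlin and Wentzell(2012)]{fw12}
Freidlin, M.I., Wentzell, A.D., 2012. Random Perturbations of
Dynamical Systems, 3rd ed. Springer.

\bibitem[Gamarnik(2002)]{gamarnik02}
Gamarnik, D., 2002. On deciding stability of constrained
homogeneous random walks and queueing systems. Mathematics of
Operations Research 27, 272--293.

\bibitem[Gast(2017)]{gast17}
Gast, N., 2017. Expected values estimated via mean-field
approximation are $1/N$-accurate. Proceedings of the ACM on
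Measurement and Analysis of Computing Systems 1 (1).

\bibitem[Gayral et~al.(2023)]{gayral23}
Gayral, L., Sablik, M., Taati, S., 2023. Characterisation of the
set of ground states of uniformly chaotic finite-range lattice
models. arXiv:2302.07326.

\bibitem[Gra\c{c}a et~al.(2008)]{graca08}
Gra\c{c}a, D.S., Campagnolo, M.L., Buescu, J., 2008. Computability
with polynomial differential equations. Advances in Applied
Mathematics 40, 330--349.

\bibitem[Hellouin~de Menibus and Sablik(2018)]{hellouin18}
Hellouin~de Menibus, B., Sablik, M., 2018. Characterization of
sets of limit measures of a cellular automaton iterated on a
random configuration. Ergodic Theory and Dynamical Systems 38,
601--650.

\bibitem[Huang and Huls(2022)]{huang22}
Huang, X., Huls, R.N., 2022. Computing real numbers with
large-population protocols having a continuum of equilibria.
arXiv:2206.06594.

\bibitem[Korda(2026)]{korda26}
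Korda, M., 2026. Lyapunov stability of polynomial vector fields is
undecidable. arXiv:2609.22058.

\bibitem[Kurtz(1970)]{kurtz70}
Kurtz, T.G., 1970. Solutions of ordinary differential equations as
limits of pure jump Markov processes. Journal of Applied
Probability 7, 49--58.

\bibitem[Minsky(1967)]{minsky67}
Minsky, M.L., 1967. Computation: Finite and Infinite Machines.
Prentice-Hall.

\bibitem[Newman and Stein(1992)]{newman92}
Newman, C.M., Stein, D.L., 1992. Multiple states and thermodynamic
limits in short-ranged Ising spin-glass models. Physical Review B
46, 973--982.

\bibitem[Shevchenko et~al.(2026)]{shevchenko26}
Shevchenko, I.O., Liu, J., Liu, X., 2026. Global asymptotic
stability of homogeneous polynomial vector fields is undecidable.
arXiv:2610.12434.

\bibitem[Shwartz and Weiss(1995)]{shwartz95}
Shwartz, A., Weiss, A., 1995. Large Deviations for Performance
Analysis. Chapman and Hall.

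\bibitem[Soare(1987)]{soare87}
Soare, R.I., 1987. Recursively Enumerable Sets and Degrees.
Springer.

\bibitem[Soloveichik et~al.(2008)]{soloveichik08}
Soloveichik, D., Cook, M., Winfree, E., Bruck, J., 2008.
Computation with finite stochastic chemical reaction networks.
Natural Computing 7, 615--633.

\end{thebibliography}

\end{document}
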